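\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]

\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}

\title{Aggregation without sample splitting:\\ the exact price of leave-one-out predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consensus methods combine $p$ machines by averaging the outputs of the training examples whose predictions resemble those of the new point. Fischer and Mougeot (2018) add the distance between the inputs, in $\R^d$. With bandwidths $\alpha$ for the inputs and $\beta$ for the predictions, they obtain consistency when $\alpha\to0$ and $n\alpha^d\beta^p\to\infty$, provided that the machines were trained on separate data.

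A widespread alternative, known as stacking, uses the whole sample twice. The combination is learned from leave-one-out or out-of-bag predictions and is then applied to the machines trained on all the data. We determine what this reuse costs.

For kernel and nearest neighbor machines, universal consistency holds exactly when $n\alpha^d\beta^{p+1}\to\infty$. For bagged versions of arbitrary algorithms, the exact condition is $n\alpha^d\beta^{p+2}\to\infty$. We also prove an oracle inequality against all Lipschitz functions of the input and of the full-sample predictions.

Our main result is that no other combination method can avoid the loss. When the regression function is a Lipschitz function of the input and of $p$ bagged predictions, the minimax $L^1$ rate over all stacking rules is $n^{-1/(d+p+4)}$, and the input-output kernel rule attains it. Sample splitting achieves $n^{-1/(d+p+2)}$ on the same class. Out-of-bag predictions thus cost exactly two dimensions. More generally, machines that are stable in $L^r$, $0\le r\le2$, cost exactly $r$ dimensions.
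\end{abstract}

\bigskip
\emph{Keywords: Classification, regression estimation, nonlinear aggregation, stacking, bagging, minimax rates.}

\medskip
\emph{AMS classification: 62G08, 62G20, 62C20, 62H30}

\section{Introduction}

When several estimators of the same regression function are at hand, it is often better to combine them than to pick one. The optimal prices for selecting an estimator, or for forming a convex or linear combination, are well understood (see \citealp{Nem}, \citealp{Yang} and \citealp{Tsy}). In most of this theory the initial estimators, or machines, are fixed functions, built beforehand on an independent sample.

A nonlinear way of combining was proposed by \cite{Moj} for classification, and adapted to regression by \cite{Cobra}. The prediction at a new point is a vote, or an average, among the training examples on which the machines behave as they do at this point. Smooth weights are studied by \cite{Has}. \cite{FM} let the weights depend also on the distance between the inputs. Their estimator is consistent for every distribution and every list of machines as soon as $\alpha\to0$ and $n\alpha^d\beta^p\to\infty$. In the last three works, the theory covers trained machines by splitting the sample, so that the machines and the combination step each see only part of the data.

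Long before, \cite{Wol} had described how to avoid the split. Each observation is scored by the machines trained without it. A second-level rule is fitted to the resulting table, and is finally applied to the machines trained on the whole sample. This is stacking (see also \citealp{BreS}). For bagged machines, such as random forests, the table consists of the out-of-bag predictions of \cite{BreO} and needs no extra fitting. Each row of the table is distributed like a fresh test case. The rows are dependent, however, and a flexible second-level rule may mistake this dependence for a signal. \cite{Cat} give an example of such leakage with leave-one-out category means.

The available guarantees concern other situations. The oracle inequalities of \cite{SL} bear on the machines trained within the folds, and not on the refitted ones. \cite{LB}, \cite{Bel}, \cite{CKT} and \cite{Peng} dispense with splitting for linear or convex combinations of projection or affine estimators. Nonparametric smoothing of data-dependent features is analyzed by \cite{LN} and \cite{MRS} when the first stage ranges over a class of limited complexity. \cite{CSA} use stability to avoid splitting when estimating a finite-dimensional parameter. We are not aware of a distribution-free risk bound for stacking general machines with a nonparametric second level, nor of a lower bound showing that leakage changes the optimal rate.

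We answer both questions with the input-output kernel rule. Its two bandwidths separate the roles of the inputs, which do not leak, and of the predictions, which do. The outcome is that, at resolution $\beta$ in the predictions, a leave-one-out table of size $n$ is worth $n\beta^r$ fresh observations in the worst case. Here $r=1$ for local averaging machines and $r=2$ for bagged ones. This gives exact conditions for consistency and an oracle inequality with respect to the full-sample machines.

We then show that the resulting rates cannot be improved by any second-level rule. To this end, we build bagged machines that turn pure noise into a table that cannot be distinguished from an independent sample with a nonconstant Lipschitz regression function.

The upper bounds combine the covering argument of \cite{DK}, a variance calculation going back to \cite{RW} (see also \citealp{KKV} and \citealp{Bayle}), the comparison of deleted and holdout estimates of \cite{DW}, and the stability of bagging proved by \cite{SBW}. The lower bound constructions are, to our knowledge, new.

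Section \ref{sec:def} defines the estimator, and the results are stated in Section \ref{sec:main}. Section \ref{sec:ill} illustrates them, Section \ref{sec:persp} lists open questions, and Section \ref{sec:proof} contains the proofs.

\section{Notation and definition of the estimator}\label{sec:def}

Let $(X,Y)$ take values in $\R^d\times[0,1]$, with $Y\in\{0,1\}$ in classification. We write $\mu$ for the law of $X$ and $\eta(x)=\E[Y|X=x]$. The sample $\D_n$ consists of $n\ge2$ independent copies $(X_i,Y_i)$ of $(X,Y)$, independent of this pair. We denote by $\D_n^{-i}$ the sample without its $i$th observation. The norm $\|\cdot\|$ is Euclidean. Unless otherwise stated, $c$ and $C$ are positive constants that depend only on $d$ and $p$ and may change from line to line.

A \emph{machine} is a measurable map $f(x;\D)\in[0,1]$, defined for samples $\D$ of size between $n/2$ and $n$, and invariant under permutations of $\D$. It may depend on $n$. It is \emph{frozen} if it does not depend on $\D$. Given a list $\f=(f_1,\dots,f_p)$, the leave-one-out predictions are
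$$U_i=\f(X_i;\D_n^{-i}),\qquad i=1,\dots,n.$$
We use the Gaussian kernel $K(z)=\exp(-\|z\|^2)$ on $\R^{d+p}$, and bandwidths $\alpha,\beta\in(0,1]$.

\begin{defi}
Let $Z_i=(X_i/\alpha,U_i/\beta)$ and $z(x)=(x/\alpha,\f(x;\D_n)/\beta)$. The combined regression estimator and the combined classifier are
$$\T_n(x)=\frac{\sum_{i=1}^nY_iK(Z_i-z(x))}{\sum_{i=1}^nK(Z_i-z(x))},\qquad \mathcal C_n(x)=\I_{\{\T_n(x)>1/2\}}.$$
\end{defi}

For frozen machines, these are the estimators of \cite{FM}. They belong to the following much larger family.

\begin{defi}
A stacking rule maps the table $(X_i,U_i,Y_i)_{1\le i\le n}$, in an arbitrary measurable way, to a function $\widehat G:\R^{d+p}\to[0,1]$. Its prediction at $x$ is $\widehat G(x,\f(x;\D_n))$.
\end{defi}

Two kinds of machines receive special attention.

\begin{defi}
A machine is local if it is of one of the following types.
\begin{itemize}
\item A kernel rule, possibly shrunk towards a prior guess $f_0:\R^d\to[0,1]$:
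$$f(x;\D)=\frac{\kappa_0(x)f_0(x)+\sum_j\kappa(x,X_j)Y_j}{\kappa_0(x)+\sum_j\kappa(x,X_j)}.$$
Here $\kappa_0,\kappa\ge0$ are arbitrary, and the value is $f_0(x)$ if the denominator vanishes.
\item A $k$-nearest neighbor rule with $k\le n/2$, for any distance, averaged over the ways of breaking ties.
\end{itemize}
A machine is bagged if $f(x;\D)$ is the expectation of $h(x;\mathcal B)$ over a random bag $\mathcal B$, where the base algorithm $h$ is an arbitrary measurable map with values in $[0,1]$. The bag consists either of $n$ draws with replacement from $\D$, or of $\lfloor n/2\rfloor$ draws without replacement.
\end{defi}

\begin{rem}
For a bagged machine, $f(X_i;\D_n^{-i})$ is the average over the bags that miss observation $i$, that is, the out-of-bag prediction. A randomized base algorithm is covered by averaging over its randomization. A random forest with infinitely many trees is therefore a bagged machine.
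\end{rem}

For general machines, the effect of one observation at resolution $\beta$ is measured by
$$\sigma_n(\beta)=\E\left[\min\left(1,\frac{\|\f(X;\D_n)-\f(X;\D_n^{-1})\|^2}{\beta^2}\right)\right].$$
For $r\in[0,2]$, we say that the list is \emph{$(r,\gamma)$-stable} under the distribution of $(X,Y)$ if
$$\E\|\f(X;\D_n)-\f(X;\D_n^{-1})\|^r\le\gamma/n,$$
with the convention $0^0=0$. Since $\min(1,t^2)\le t^r$, this implies $\sigma_n(\beta)\le\gamma/(n\beta^r)$.

Finally, let $\G(A,B)$ be the set of functions $G:\R^d\times[0,1]^p\to[0,1]$ such that
$$|G(x,u)-G(x',u')|\le A\|x-x'\|+B\|u-u'\|.$$

\section{Main results}\label{sec:main}

In the first three theorems, $r=1$ if all the machines are local, and $r=2$ if each of them is local or bagged. The distribution of $(X,Y)$ is arbitrary.

\begin{theo}[Regression case]\label{th:reg}
Assume that $\alpha\to0$ and $n\alpha^d\beta^{p+r}\to\infty$. For every $\e\in(0,1]$ and all $n$ large enough,
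$$\P\left(\int|\T_n-\eta|\,d\mu>\e\right)\le\exp(-c\,n\beta^r\e^4).$$
In particular, $\int|\T_n-\eta|\,d\mu\to0$ almost surely.
\end{theo}

Write $L_n=\P(\mathcal C_n(X)\ne Y|\D_n)$, and let $L^\star$ be the Bayes error.

\begin{theo}[Classification case]\label{th:class}
Under the same assumptions, for every $\e\in(0,1]$ and all $n$ large enough,
$$\P(L_n-L^\star>\e)\le\exp(-c\,n\beta^r\e^4).$$
\end{theo}

The extra factor $\beta^r$ in the bandwidth condition is necessary.

\begin{theo}[Necessity]\label{th:nec}
Let $r\in\{1,2\}$. Assume that $\alpha\to0$ and $n\alpha^d\beta^p\to\infty$, but that $n\alpha^d\beta^{p+r}$ does not tend to infinity. Let $X$ be uniform on $[0,1]^d$ and let $Y$ be an independent fair coin. There exist machines, local if $r=1$ and bagged if $r=2$, such that
$$\limsup_{n\to\infty}\E\int|\T_n-\eta|\,d\mu>0.$$
\end{theo}

We turn to rates. The next bound holds for any machines, and its benchmark involves the machines trained on all $n$ observations.

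\begin{theo}[Oracle inequality]\label{th:oracle}
If $X\in[0,1]^d$, then, for all $A,B\ge0$,
$$\E\int|\T_n-\eta|\,d\mu\le C\left\{\E\inf_{G\in\G(A,B)}\int|\eta(x)-G(x,\f(x;\D_n))|\,\mu(dx)+A\alpha+B\beta+\sqrt{\frac{n^{-1}+\sigma_n(\beta)}{\alpha^d\beta^p}}\right\}.$$
\end{theo}

Our main theorem shows that no stacking rule does better, even when the first term is zero. Fix $A\in[0,1]$, which may depend on $n$. A \emph{problem} is a distribution of $(X,Y)$ on $[0,1]^d\times[0,1]$ together with a list of $p$ machines. It is \emph{regular} if some $G\in\G(A,1)$ satisfies
$$\eta(x)=G(x,\f(x;\D))\quad\text{for $\mu$-almost every $x$ and every $\D$}.$$
For a class $\mathcal P$ of problems, let
$$R_n(\mathcal P)=\inf_{\widehat G}\ \sup_{\mathcal P}\ \E\int|\widehat G(x,\f(x;\D_n))-\eta(x)|\,\mu(dx),$$
where the infimum runs over all stacking rules. Set
$$\rho_n(r,\gamma)=\max\left\{\Big(\frac\gamma n\Big)^{\frac1{p+r+2}},\ \Big(\frac{\gamma A^d}n\Big)^{\frac1{d+p+r+2}}\right\}.$$

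\begin{theo}[Optimal rate of stacking]\label{th:minimax}
Let $n\ge12$.
\begin{enumerate}
\item Let $r\in[0,2]$ and $\gamma\in[1,n]$, and let $\mathcal P$ be the class of regular problems with $(r,\gamma)$-stable machines. Then
$$c\,\rho_n(r,\gamma)\le R_n(\mathcal P)\le C\rho_n(r,\gamma).$$
\item Let $\mathcal P$ be the class of regular problems with bagged machines, for either sampling scheme. Then, for $n\ge n_0(d,p)$,
$$c\,\rho_n(2,1)\le R_n(\mathcal P)\le C\rho_n(2,1).$$
\end{enumerate}
In both cases, with $\rho$ denoting the rate, the upper bound is attained by $\T_n$ with $\beta=\rho$ and $\alpha=\min(1,\rho/A)$. On the same classes, training the machines on one half of the sample and the kernel rule on the other gives a risk of at most $C\rho_n(0,1)$.
\end{theo}

\begin{rem}
Every list is $(0,n)$-stable, and $\rho_n(0,n)=1$. Without a restriction on the machines, the worst-case risk of every stacking rule therefore stays bounded away from zero.
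\end{rem}

The upper bounds rest on three auxiliary statements. In the first one, $\E_S$ is the average over all subsets $S$ of $s$ observations of $\D$. Its second point is due to \cite{SBW}.

\begin{lem}\label{lem:stab}
Let $n\ge12$, let $\D$ be any sample of size $n'\in\{n-1,n\}$, and let $s\le n/4$.
\begin{enumerate}
\item If $f$ is local, then $\E_S|f(x;\D)-f(x;\D\setminus S)|\le s/n'$.
\item If $f$ is bagged and $n'=n$, then $\frac1n\sum_{i}(f(x;\D)-f(x;\D^{-i}))^2\le 3/(2n)$.
\item If $f$ is bagged, there is a map $\tilde f$, depending only on $f$ and $n$, such that
$$\E_S(f(x;\D)-\tilde f(x;\D\setminus S))^2\le C(s+1)/n.$$
\end{enumerate}
In particular, a list of local machines is $(1,p)$-stable, and a list of local or bagged machines is $(2,3p/2)$-stable.
\end{lem}

For $v\in\R^{d+p}$, let
\begin{align*}
P_n(v)&=\frac1n\sum_{i=1}^nY_iK(Z_i-v),& Q_n(v)&=\frac1n\sum_{i=1}^nK(Z_i-v),\\
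P(v)&=\int\eta(x)K(z(x)-v)\,\mu(dx),& Q(v)&=\int K(z(x)-v)\,\mu(dx).
\end{align*}
All four functions are random, since $z(x)$ depends on $\D_n$. Fix $\ell\ge1$, and let $\mathcal L$ be the set of half-open unit lattice cubes that meet $[-\ell/\alpha,\ell/\alpha]^d\times[0,1/\beta]^p$. Define
$$\|g\|_*=\sum_{\Lambda\in\mathcal L}\sup_\Lambda|g|,\qquad\Delta_n=\|P_n-P\|_*+\|Q_n-Q\|_*.$$

\begin{pro}\label{pro:det}
For every sample and every $G\in\G(A,B)$,
$$\int|\T_n-\eta|\,d\mu\le\mu\big(\R^d\setminus[-\ell,\ell]^d\big)+C\left\{\int|\eta(x)-G(x,\f(x;\D_n))|\,\mu(dx)+A\alpha+B\beta+\Delta_n\right\}.$$
\end{pro}

\begin{lem}\label{lem:delta}
For any machines,
$$\E\Delta_n\le C\ell^{d/2}\sqrt{\frac{n^{-1}+\sigma_n(\beta)}{\alpha^d\beta^p}}.$$
\end{lem}

For the lower bounds, the input space is divided into \emph{groups}. We write $n_g$ for the number of observations in the group $g$, and $S_g(\D)$ for the sum of their outputs. The last lemma shows that bagging preserves oscillations of $S_g$ of frequency $\tau$ as long as $n_g$ is at most of order $\tau^{-2}$.

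\begin{lem}\label{lem:cos}
Let $\tau>0$, let $(c_g)$ be real numbers, and for $x\in g$ set
$$f^\star(x;\D)=\tfrac12+\tfrac18\cos\big(c_g+\tau S_g(\D)\big).$$
For either sampling scheme, there is a bagged machine $f$ with base algorithm valued in $[1/4,3/4]$ such that the following holds whenever $X_1,\dots,X_n$ are distinct and $x\in g$.
\begin{enumerate}
\item The prediction at $x$ does not depend on the outputs or offsets of the other groups.
\item If $n_g\le\tau^{-2}/10$, then, for every $i$,
$$|f(x;\D_n^{-i})-f^\star(x;\D_n^{-i})|\le Ce^{-cn},\qquad|f(x;\D_n)-f^\star(x;\D_n)|\le Ce^{-cn}+\tau n_g/n.$$
\end{enumerate}
\end{lem}

\section{Illustration}\label{sec:ill}

Table \ref{tab} gathers the results for $A=1$. For $A=0$, which is the purely consensual setting of \cite{Cobra}, the dimension $d$ disappears from the rates.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
Predictions in the table & Machines & Consistency condition & $L^1$ rate of the kernel rule\\
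\hline
independent sample & arbitrary & $n\alpha^d\beta^{p}\to\infty$ & $n^{-1/(d+p+2)}$\\
leave-one-out & local & $n\alpha^d\beta^{p+1}\to\infty$ & $n^{-1/(d+p+3)}$\\
out-of-bag & bagged & $n\alpha^d\beta^{p+2}\to\infty$ & $n^{-1/(d+p+4)}$\\
\hline
\end{tabular}
\caption{The price of reusing the sample. The second rate is optimal among stacking rules over $(1,p)$-stable machines, and the third one over bagged machines.}\label{tab}
\end{table}

The mechanism is already visible on a category mean. If a category holds $k$ observations with binary outputs and mean $u$, its leave-one-out predictions are $u+(u-Y_i)/(k-1)$. They form two lumps at distance $1/(k-1)$, one containing all the zeros and the other all the ones.

When $k$ is of order $1/\beta$, the kernel weights the two lumps differently, and the whole category behaves like a single noisy observation. Informally, this divides the sample size by $1/\beta$. By Lemma \ref{lem:cos}, a bagged machine can produce the same separation with categories of size $1/\beta^2$.

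For example, take $d=p=1$, $\alpha=n^{-1/2}$ and $\beta=n^{-1/5}$. The kernel rule is universally consistent with sample splitting, and also with leave-one-out predictions of any local machine. It is inconsistent with the out-of-bag predictions of some bagged machine.

\section{Perspectives}\label{sec:persp}

Theorem \ref{th:minimax} concerns rules that learn from the leave-one-out table. A procedure allowed to refit the machines on other subsamples has more information. We do not know whether it can compete with the full-sample benchmark of Theorem \ref{th:oracle} while keeping the remainder of sample splitting.

We also leave open whether the rate $n^{-1/(d+p+3)}$ is optimal over local machines alone. Other natural questions are matching upper bounds in $L^2$, the optimal rate for $V$-fold tables, and a data-driven choice of $(\alpha,\beta)$. The last one needs care, because cross-validation within the table is itself a stacking rule and is exposed to the same leakage.

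\section{Proofs}\label{sec:proof}

Write $K_z=K(z-\cdot)$. For $I\subset\{1,\dots,d+p\}$, let $\partial_I$ differentiate once in each coordinate of $I$. Let $\HH$ be the Hilbert space with norm $\|g\|_\HH^2=\sum_I\int(\partial_Ig)^2$. By the smoothness and decay of $K$, both $\|\cdot\|_*$ and $\|\cdot\|_\HH$ satisfy
\begin{equation}\label{eq:lip}
\|K_z\|\le C,\qquad\|K_z-K_{z'}\|\le C\min(1,\|z-z'\|).
\end{equation}
On a unit interval, $\sup|g|\le\int|g|+\int|g'|$. Applying this to each coordinate gives $\sup_\Lambda|g|\le\sum_I\int_\Lambda|\partial_Ig|$ for smooth $g$. Since $\mathcal L$ contains at most $C\ell^d\alpha^{-d}\beta^{-p}$ cubes, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:emb}
\|g\|_*\le C\ell^{d/2}(\alpha^d\beta^p)^{-1/2}\|g\|_\HH.
\end{equation}

\subsection{Proof of Lemma \ref{lem:stab}}

\begin{enumerate}
\item For a kernel rule, let $w_j$ be the weight of $Y_j$ in $f(x;\D)$, so that $\sum_jw_j\le1$. The value $f(x;\D)$ is a convex combination of $f(x;\D\setminus S)$ and of the outputs in $S$, the latter with weights $w_j$. Hence
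$$|f(x;\D)-f(x;\D\setminus S)|\le\sum_{j\in S}w_j,$$
and the right-hand side has average at most $s/n'$. For a nearest neighbor rule with a fixed way of breaking ties, the same inequality holds with $w_j=1/k$ on the $k$ neighbors and $w_j=0$ elsewhere. We then average over the ways of breaking ties.

\item Consider a bag of fixed size drawn, with or without replacement, from $j$ observations. Let $I_i$ indicate that observation $i$ is drawn, and let $q=\E I_i<1$. These indicators are exchangeable with a common covariance $-b\le0$. Their sum has nonnegative variance, so $b\le q(1-q)/(j-1)$. The largest eigenvalue of their covariance matrix is therefore at most $q(1-q)j/(j-1)$.

Conditioning on $I_i=0$ gives a bag drawn from $\D^{-i}$. Hence $f(x;\D)-f(x;\D^{-i})=\mathrm{Cov}(h,I_i)/(1-q)$. As $\mathrm{Var}(h)\le1/4$, we get
\begin{equation}\label{eq:sbw}
\frac1j\sum_{i=1}^j\big(f(x;\D)-f(x;\D^{-i})\big)^2\le\frac{q}{4(1-q)(j-1)}.
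\end{equation}
For $j=n$, both schemes have $q\le3/4$, and the claim follows.

\item Let $\omega_{n'}$ be the law of the number $u$ of distinct indices in a bag drawn from $n'$ observations. Given $u$, the set of these indices is uniform. Thus
$$f(x;\D)=\sum_u\omega_{n'}(u)F_u(\D),$$
where $F_u$ is a $U$-statistic of order $u$ whose kernel is $[0,1]$-valued and does not depend on $n'$. Set $\tilde f=\sum_{u\le2n/3}\omega_n(u)F_u$.

Under $\omega_n$, the variable $u$ has mean $qn\le0.65\,n$ and variance at most $n/4$. Conditioning on the absence of one index shows that $\omega_{n-1}(u)=\omega_n(u)(1-u/n)/(1-q)$. It follows that
$$\omega_n(u>2n/3)\le C/n,\qquad\sum_u|\omega_{n-1}(u)-\omega_n(u)|\le C/\sqrt n,$$
and so $|f(x;\D)-\tilde f(x;\D)|\le C/\sqrt n$.

Now delete the elements of $S$ one at a time, uniformly at random. The successive values of $F_u$ form a martingale. Each step starts from $j\ge3n/4$ observations. For $u\le2n/3$, inequality \eqref{eq:sbw} with $q=u/j\le8/9$ bounds its conditional variance by $C/n$. Hence $\E_S(F_u(\D)-F_u(\D\setminus S))^2\le Cs/n$, and Jensen's inequality concludes the proof.
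\end{enumerate}

\subsection{Proof of Proposition \ref{pro:det}}

If $z(x)$ lies in a unit cube $\Lambda$, then $Q(z(x))\ge e^{-(d+p)}\mu\{x':z(x')\in\Lambda\}$. For every $g\ge0$, we deduce the covering inequality
\begin{equation}\label{eq:cov}
\int_{[-\ell,\ell]^d}\frac{g(z(x))}{Q(z(x))}\,\mu(dx)\le e^{d+p}\|g\|_*.
\end{equation}
Since $0\le P_n/Q_n\le1$, we have
$$\left|\frac{P_n}{Q_n}-\frac PQ\right|\le\frac{|P_n-P|+|Q_n-Q|}{Q}.$$
By \eqref{eq:cov}, this difference, evaluated at $z(x)$, has integral at most $C\Delta_n$ over $[-\ell,\ell]^d$.

Next, let $R(x)=|\eta(x)-G(x,\f(x;\D_n))|$. Then
$$|\eta(x')-\eta(x)|\le R(x)+R(x')+(A\alpha+B\beta)\|z(x')-z(x)\|.$$
Consequently, $|(P/Q)(z(x))-\eta(x)|\le R(x)+g(z(x))/Q(z(x))$, where
$$g(v)=\int\big\{R(x')+(A\alpha+B\beta)\|z(x')-v\|\big\}K(z(x')-v)\,\mu(dx').$$
Uniformly in $z$, we have $\sum_\Lambda\sup_{v\in\Lambda}(1+\|z-v\|)K(z-v)\le C$. Hence $\|g\|_*\le C(\int R\,d\mu+A\alpha+B\beta)$. We apply \eqref{eq:cov} again, and bound $|\T_n-\eta|$ by $1$ outside $[-\ell,\ell]^d$.

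\subsection{Proof of Lemma \ref{lem:delta}}

Write $O=(X,Y)$ and $O_i=(X_i,Y_i)$. For $o=(x,y)$, let
$$\Phi(o;\D)=y\,K_{(x/\alpha,\,\f(x;\D)/\beta)}\in\HH,$$
and let $\bar\Phi(\D)$ be the mean of $\Phi(O;\D)$ for fixed $\D$. Then $P_n=\frac1n\sum_i\Phi(O_i;\D_n^{-i})$ and $P=\bar\Phi(\D_n)$. By \eqref{eq:lip},
\begin{equation}\label{eq:one}
\E\|\Phi(O;\D_n)-\Phi(O;\D_n^{-1})\|_\HH^2\le C\sigma_n(\beta).
\end{equation}
With $\xi_i=\Phi(O_i;\D_n^{-i})-\bar\Phi(\D_n^{-i})$, we have
$$P_n-P=\frac1n\sum_i\xi_i+\frac1n\sum_i\big(\bar\Phi(\D_n^{-i})-\bar\Phi(\D_n)\big).$$
By \eqref{eq:one} and Jensen's inequality, the second term has expected norm at most $C\sigma_n(\beta)^{1/2}$.

For the first term, take two further independent observations $O_1',O_2'$. Let $\xi_1'$ be $\xi_1$ with $O_2$ replaced by $O_2'$, and let $\xi_2'$ be $\xi_2$ with $O_1$ replaced by $O_1'$. The variable $\xi_1'$ does not involve $O_2$, whereas $\xi_2$ and $\xi_2'$ are centered when only $O_2$ is integrated out. The same holds with the indices exchanged. Therefore
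$$\E\langle\xi_1,\xi_2\rangle=\E\langle\xi_1-\xi_1',\xi_2-\xi_2'\rangle\le\E\|\xi_1-\xi_1'\|_\HH^2.$$
The training samples in $\xi_1$ and $\xi_1'$ are both obtained by deleting one observation from $(O_2',O_2,\dots,O_n)$, which is an $n$-sample independent of $O_1$. Centering reduces second moments, so \eqref{eq:one} bounds the last expectation by $C\sigma_n(\beta)$. As $\|\xi_i\|_\HH\le C$, we obtain
$$\E\Big\|\frac1n\sum_i\xi_i\Big\|_\HH^2\le C\big(n^{-1}+\sigma_n(\beta)\big).$$
The same argument without the factor $y$ applies to $Q_n-Q$. It remains to use \eqref{eq:emb}.

\subsection{Proof of Lemma \ref{lem:cos}}

We describe a randomized base algorithm, and let $h$ be its expectation. Draw $N$ from the binomial distribution with parameters $n-1$ and $1/4$. If the bag contains fewer than $N$ distinct observations, return $1/2$. Otherwise, choose uniformly a set $R$ of $N$ of them. For $x\in g$, return the projection on $[1/4,3/4]$ of
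\begin{equation}\label{eq:base}
\frac12+\frac18\,\mathrm{Re}\Big(e^{\mathrm ic_g}\prod_{j\in R,\,X_j\in g}\big(4e^{\mathrm i\tau Y_j}-3\big)\Big).
\end{equation}
The first point is clear.

We have $|4e^{\mathrm i\theta}-3|^2=25-24\cos\theta\le1+12\theta^2$. If $n_g\le\tau^{-2}/10$, the product thus has modulus at most $\exp(6\tau^2n_g)<2$, and the projection has no effect.

By the bounded differences inequality, with probability at least $1-Ce^{-cn}$, the bag contains at least $0.4n$ distinct observations and $N\le0.4n$. Up to an error $Ce^{-cn}$, we may therefore treat $R$ as a uniform subset of size $N$ of the training sample.

If the training sample has size $n-1$, such a subset contains each observation independently with probability $1/4$. Since
$$\tfrac34+\tfrac14\big(4e^{\mathrm i\tau Y_j}-3\big)=e^{\mathrm i\tau Y_j},$$
the expectation of \eqref{eq:base} is $f^\star$.

If the training sample has size $n$, the subset can be generated by deleting a uniform observation first and then proceeding as above. The expectation is then $\frac1n\sum_if^\star(x;\D_n^{-i})$, which is within $\tau n_g/n$ of $f^\star(x;\D_n)$.

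\subsection{Proof of the upper bounds}

Theorem \ref{th:oracle} follows from Proposition \ref{pro:det} and Lemma \ref{lem:delta} with $\ell=1$.

In Theorem \ref{th:minimax}, the rate $\rho=\rho_n(r,\gamma)\le1$ is the solution of
\begin{equation}\label{eq:rho}
n\,\rho^{p+r+2}\min(1,\rho/A)^d=\gamma.
\end{equation}
With the stated bandwidths, $A\alpha\le\rho$ and $(n^{-1}+\sigma_n(\beta))/(\alpha^d\beta^p)\le2\rho^2$. Theorem \ref{th:oracle} gives the first upper bound, and the second one then follows from Lemma \ref{lem:stab}. After splitting, the machines are frozen conditionally on the first half of the sample. The same argument then applies with $r=0$ and $\gamma=1$.

We now prove Theorem \ref{th:reg}. Choose $\ell$ large, and a Lipschitz function $G$ of $x$ alone that is close to $\eta$ in $L^1(\mu)$. Since $\alpha\to0$, Proposition \ref{pro:det} gives, for large $n$,
$$\int|\T_n-\eta|\,d\mu\le\e/2+C_1\Delta_n.$$
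Define $\tilde\f$ coordinatewise by Lemma \ref{lem:stab}, with $\tilde f=f$ for a local machine. Let $S\subset\{1,\dots,n\}$ have size $s$, with $1\le s\le n/4$. Let $\Delta_S$ be the analogue of $\Delta_n$ in which all predictions are computed with $\tilde\f(\cdot\,;\D_n\setminus S)$, and the empirical averages run over $i\in S$.

An average over $i\le n$ equals the average over $S$ of the averages over $i\in S$. Given $i\in S$, the set $S\setminus\{i\}$ is a uniform subset of $\D_n^{-i}$. We use \eqref{eq:lip}, Lemma \ref{lem:stab} and the inequality $\E\min(1,W)\le(\E W^r)^{1/2}$ to replace both $U_i$ and $\f(x;\D_n)$ by the predictions of $\tilde\f(\cdot\,;\D_n\setminus S)$. For every sample, this yields
$$\Delta_n\le\E_S\Delta_S+C_2\sqrt{\frac s{n\beta^r}}.$$
Take $s=\lfloor c_0\e^2n\beta^r\rfloor$, with $c_0\le1/4$ so small that the last term is at most $\e/(4C_1)$. Then $s\alpha^d\beta^p\to\infty$.

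Conditionally on $\D_n\setminus S$, the terms of the empirical averages in $\Delta_S$ are independent and identically distributed. By \eqref{eq:lip} and \eqref{eq:emb}, the conditional mean of $\Delta_S$ is at most $\delta_n=C\ell^{d/2}(s\alpha^d\beta^p)^{-1/2}$, which tends to zero. Changing one observation of $S$ changes $\Delta_S$ by at most $C/s$. McDiarmid's inequality gives
$$\E e^{\lambda\Delta_S}\le\exp(\lambda\delta_n+C\lambda^2/s),\qquad\lambda>0.$$
By Jensen's inequality, $\E_S\Delta_S$ satisfies the same bound. For large $n$, we conclude that
$$\P\big(\E_S\Delta_S>\e/(4C_1)\big)\le\exp(-cs\e^2),$$
which is the announced inequality. Eventually $n\beta^{p+r}\ge1$, so that $n\beta^r\ge n^{p/(p+r)}$ and the Borel--Cantelli lemma applies.

Theorem \ref{th:class} follows from $L_n-L^\star\le2\int|\T_n-\eta|\,d\mu$ \citep[Theorem 2.2]{DGL}.

\subsection{Proof of Theorem \ref{th:nec}}

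We work along a subsequence on which $n\alpha^d\beta^{p+r}$ is bounded, and let the constants depend on this bound. Then $\beta\to0$ and $n\beta\to\infty$. Put $m=\lceil1/\beta\rceil$ and $M=\lceil1/\alpha\rceil$.

\paragraph{The machines.}
Cut $[0,1]^d$ into $M^d$ equal cubes, and each cube into $Jm^p$ groups of equal volume. In each cube, assign every $t\in\{0,\dots,m-1\}^{p-1}$ to $Jm$ groups, and set $(f_2,\dots,f_p)=t/m$ on these groups. These frozen machines are both local and bagged.

For fixed $J$, the mean group size $\bar n=n/(JM^dm^p)$ tends to infinity. We choose the constant $J$ so that $\bar n\le m^r/100$. A group is called large if $n_g>m^r/10$. Since $\P(n_g\ge j)\le(e\bar n/j)^j$,
\begin{equation}\label{eq:large}
\E\big[n_g^2\,\I_{\{g\text{ large}\}}\big]\le Ce^{-cm}.
\end{equation}
The first machine depends on independent random offsets $c_g$.
\begin{itemize}
\item If $r=1$, $c_g$ is uniform on $[0,1]$, and $f_1$ is the kernel rule equal to $(mc_g+S_g)/(m+n_g)$ on $g$.
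\item If $r=2$, $c_g$ is uniform on $[0,2\pi]$, and $f_1$ is the machine of Lemma \ref{lem:cos} with $\tau=1/m$.
\end{itemize}
It is enough to bound from below the risk averaged over the offsets.

Let $g_0$ be the group of $X$, let $u=f_1(X;\D_n)$, and write $K_i=K(Z_i-z(X))$. Let $E$ be the event that $\bar n/2\le n_{g_0}\le2\bar n$ and that
$$c_{g_0}\le1/8\quad(r=1),\qquad\qquad|\cos\psi|\le1/2,\ \text{ where }\psi=c_{g_0}+\tau S_{g_0}(\D_n)\quad(r=2).$$
For large $n$, we have $\P(E)\ge1/9$.

\paragraph{The numerator.}
If $X_i\notin g_0$, neither $K_i$ nor $E$ depends on $Y_i$. These indices contribute nothing to $\E[\I_E\sum_i(1-2Y_i)K_i]$.

If $X_i\in g_0$, then, on $E$,
$$U_{i1}-u=\frac{u-Y_i}{m+n_{g_0}-1}\ \text{ with }u\le\frac14\quad(r=1),\qquad U_{i1}-u=\frac{Y_i\sin\psi}{8m}+o(\beta)\quad(r=2).$$
In both cases, $K_i=w_i\theta_{Y_i}+o(1)$ uniformly. Here $w_i=\exp(-\|X_i-X\|^2/\alpha^2)\in[e^{-d},1]$, and $\theta_0,\theta_1\in[0,1]$ do not depend on $i$ and satisfy $\theta_0-\theta_1\ge c$. Summing over the observations in $g_0$,
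$$\sum(1-2Y_i)w_i\theta_{Y_i}=\frac{\theta_0-\theta_1}2\sum w_i+\frac{\theta_0+\theta_1}2\sum(1-2Y_i)w_i.$$
The last sum has expected absolute value at most $\sqrt{\bar n}$. Therefore, for large $n$,
\begin{equation}\label{eq:num}
\E\Big[\I_E\sum_{i=1}^n(1-2Y_i)K_i\Big]\ge c\,\bar n.
\end{equation}

\paragraph{The denominator.}
Let $D_g=\sum_{X_i\in g}K_i$. Let $\lambda_g\le1$ be the supremum over $g$ of the factors of the kernel that come from the input and from $f_2,\dots,f_p$. It depends only on $X$, and $\sum_g\lambda_g\le Cm$. Also, $D_g\le\lambda_gn_g$.

Condition on $X$, $\D_n$ and $c_{g_0}$, and assume that $E$ holds. The variables $D_g$, $g\ne g_0$, are then independent. If $g\neq g_0$ is not large and $X_i\in g$, the conditional mean of $\exp(-(U_{i1}-u)^2/\beta^2)$ is at most $C/m$. Indeed, for $r=1$, the variable $U_{i1}$ has a density bounded by $2$. For $r=2$, it is within $Ce^{-cn}$ of a variable whose density is bounded on $[\frac12-\frac3{32},\frac12+\frac3{32}]$, while $|u-\frac12|\le\frac1{16}+o(1)$.

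Put $a_g=C/m+\I_{\{g\text{ large}\}}$. The conditional second moment of $\sum_gD_g$ is thus at most
$$2n_{g_0}^2+2\Big(\sum_g\lambda_gn_ga_g\Big)^2+2\sum_g\lambda_gn_g^2a_g.$$
The Cauchy--Schwarz inequality, the bound $\E n_g^2\le2\bar n^2$ and \eqref{eq:large} give
$$\E\Big[\I_E\Big(\sum_iK_i\Big)^2\Big]\le C\bar n^2.$$

Finally, $\sum_i(1-2Y_i)K_i=(1-2\T_n(X))\sum_iK_i$. By \eqref{eq:num} and the Cauchy--Schwarz inequality,
$$\E|1-2\T_n(X)|\ge\E(1-2\T_n(X))^2\ge c.$$
Since $\eta=1/2$, the theorem is proved.

\subsection{Proof of the lower bounds in Theorem \ref{th:minimax}}

We divide the problem into blocks. In some blocks the output is pure noise and the machine leaks. In the others, the machine is frozen and carries a true signal. We arrange that the table has the same law in both situations. All outputs are binary, and the machines may be extended to other samples by rounding the outputs.

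In the bagged case, set $r=2$ and $\gamma=1$. Let $\rho=\rho_n(r,\gamma)$, $m=\lceil1/\rho\rceil$ and $M=\max(1,\lceil A/\rho\rceil)\le m$. By \eqref{eq:rho},
\begin{equation}\label{eq:size}
n\le\gamma M^dm^{p+r+2}.
\end{equation}
As $m\le2/\rho$, it suffices to prove that $R_n(\mathcal P)\ge c/m$.

\paragraph{Step 1: blocks.}
Cut $[0,1]^d$ into $M^d$ equal cubes, and keep in each one the concentric cube of half side. If $M\ge2$, then $M\le2A/\rho$. Points $x,x'$ in different kept cubes therefore satisfy $A\|x-x'\|\ge1/(4m)$.

A \emph{block} is a pair formed by a kept cube and an index $t\in T$. In a block, the prediction vector has the form $\iota_t(v)$ for a scalar $v$. We use the following two designs, where $W$ has the logistic density $\lambda(w)=e^{-w}/(1+e^{-w})^2$.

\begin{center}
\begin{tabular}{lll}
\hline
& Design I (stable machines) & Design II (bagged machines)\\
\hline
indices $T$ & $\{0,\dots,m-1\}^p$ & $\{0,\dots,m-1\}^{p-1}$\\
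prediction $\iota_t(v)$ & $t/m+(v/(2m),0,\dots,0)$, $v\in\{0,1\}$ & $(v,t/m)$, $v\in\R$\\
groups per block $J$ & $64m^2$ & $m$\\
phase space $\Gamma$ & $\mathbb Z/2\mathbb Z$ & $\R/2\pi\mathbb Z$\\
step $\tau$ & $1$ & $1/(10m^2)$\\
readout $\chi(\psi)$ & $\psi\in\{0,1\}$ & $\frac12+\frac18\cos\psi$\\
jitter $\zeta$ & $0$ & $W/m$\\
\hline
\end{tabular}
\end{center}

For a vector of phases $\psi\in\Gamma^J$ and $y\in\{0,1\}$, let $\varphi_y$ be the density of $\chi(\psi_g-\tau y)+\zeta$, where $g$ is uniform on $\{1,\dots,J\}$. Densities refer to the counting measure in Design I and to the Lebesgue measure in Design II. Set
$$\bar\varphi=\frac{\varphi_0+\varphi_1}2,\qquad H=\frac{\varphi_1}{\varphi_0+\varphi_1}.$$
Let $\Psi$ be the set of $\psi$ such that $|H-1/2|\le1/(8m)$ everywhere and, in Design II, $H$ is $1$-Lipschitz. Steps 4 and 5 show that $\Psi$ has positive measure.

\paragraph{Step 2: a random problem.}
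Place $L$ points in each kept cube, and let $X$ be uniform on all these points. We will let $L\to\infty$ with $n$ fixed.

Independently, each block is declared \emph{leaky} or \emph{honest} with probability $1/2$. A leaky block has $J$ groups, which receive independent uniform offsets $c_g\in\Gamma$. An honest block receives a vector $\psi$ drawn uniformly from $\Psi$.

Then each point $x$ of the support receives its own independent attributes. The first one is a uniform index $t\in T$, which determines its block.
\begin{itemize}
\item In a leaky block, $x$ also receives a uniform group $g$ of the block and a copy $\zeta(x)$ of $\zeta$. We set
$$\eta(x)=\tfrac12,\qquad\f(x;\D)=\iota_t\big(\chi(c_g+\tau S_g(\D))+\zeta(x)\big).$$
\item In an honest block, $x$ also receives a value $V(x)$ with density $\bar\varphi$. We set
$$\eta(x)=H(V(x)),\qquad\f(x;\D)=\iota_t(V(x)).$$
\end{itemize}

Define $G(x,\iota_t(v))$ as $1/2$ on leaky blocks and as $H(v)$ on honest blocks. Its values differ by at most $1/(4m)$. For the pseudometric $A\|x-x'\|+\|u-u'\|$, distinct blocks are at distance at least $1/(4m)$. Within a block, $G$ is $1$-Lipschitz by the definition of $\Psi$, the two predictions of Design I being at distance $1/(2m)$. By McShane's extension theorem and truncation to $[0,1]$, $G$ extends to an element of $\G(A,1)$.

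The problem is therefore regular in Design I. In Design II, the first machine is not yet bounded or bagged. This is corrected in Step 6.

\paragraph{Step 3: the table does not reveal the types.}
The points $X_1,\dots,X_n,X$ are distinct with probability at least $1-(n+1)^2/L$. Up to an error that vanishes as $L\to\infty$, we may thus compute the average risk as if their attributes were drawn independently.

In a leaky block, define the phases by
$$\psi_g=c_g+\tau S_g(\D_n).$$
The uniform law on $\Gamma$ is translation invariant. Hence these phases are uniform, and independent of the inputs, attributes and outputs. Conditionally on the types and on the phases of all the blocks, the $n+1$ observations remain independent.

Consider a row of the table, with $U_i=\iota_t(V_i)$. In a leaky block, $Y_i$ is a fair coin and
$$V_i=\chi(\psi_g-\tau Y_i)+\zeta(X_i),$$
so that $(V_i,Y_i)$ has density $\varphi_y(v)/2$. In an honest block, its density is $\bar\varphi H=\varphi_1/2$ for $y=1$ and $\bar\varphi(1-H)=\varphi_0/2$ for $y=0$. These are the same. Thus, given the phases, the table is independent of the types.

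At the test point, $v$ has density $\varphi_0$ and the target is $1/2$ if the block is leaky. If the block is honest, $v$ has density $\bar\varphi$ and the target is $H(v)$. For each of the two types, the joint law of the type and the phase vector of this block dominates one half of the uniform probability on $\Gamma^J$, restricted to $\Psi$. Writing $\widehat G_v=\widehat G(X,\iota_t(v))$, the average risk of any stacking rule is therefore at least
$$\frac12\,\E\left[\I_\Psi\int\Big(\varphi_0(v)\big|\widehat G_v-\tfrac12\big|+\bar\varphi(v)\big|\widehat G_v-H(v)\big|\Big)dv\right]\ge\frac12\,\E\left[\I_\Psi\int\min(\varphi_0,\bar\varphi)\big|H-\tfrac12\big|\right],$$
where $\psi$ is now uniform on $\Gamma^J$. On $\Psi$, we have $\varphi_0=2(1-H)\bar\varphi\ge\bar\varphi/2$. Moreover, $\bar\varphi|H-\frac12|=|\varphi_1-\varphi_0|/4$. The average risk is thus at least
\begin{equation}\label{eq:bayes}
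\frac1{16}\,\E\left[\I_\Psi\int|\varphi_1-\varphi_0|\right].
\end{equation}

\paragraph{Step 4: stable machines.}
In Design I, let $\frac12+\delta$ be the proportion of zeros in $\psi$. Then $|H-\frac12|=|\delta|$, $\int|\varphi_1-\varphi_0|=4|\delta|$ and $\Psi=\{|\delta|\le J^{-1/2}\}$. By Khintchine's inequality with constant $1/\sqrt2$,
$$\E[\I_\Psi|\delta|]\ge\E|\delta|-\sqrt J\,\E\delta^2\ge\Big(\frac1{2\sqrt2}-\frac14\Big)\frac1{\sqrt J}\ge\frac1{80m}.$$
So \eqref{eq:bayes} is at least $1/(320m)$.

Deleting an observation moves the predictions by at most $1/m$, and only in its own group. Hence
$$n\,\E\|\f(X;\D_n)-\f(X;\D_n^{-1})\|^r\le nm^{-r}\sum_g\mu(g)^2.$$
As $L\to\infty$, the mass of each group tends in probability to $1/(M^dm^pJ)$. By \eqref{eq:size}, we have $nm^{-r}/(M^dm^pJ)\le\gamma/64$. The random problem therefore belongs to $\mathcal P$ with probability tending to one. This proves the first lower bound.

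\paragraph{Step 5: the signal in Design II.}
Here
$$\varphi_y(v)=\sum_{g=1}^m\lambda\big(m(v-\chi(\psi_g-\tau y))\big).$$
Changing $y$ shifts each argument of $\lambda$ by at most $m\tau/8=1/(80m)$. The logistic density satisfies $|\lambda'|\le\lambda$ and $|\lambda''|\le\lambda$. Consequently,
$$|\varphi_1-\varphi_0|\le\frac{\varphi_0}{40m},\qquad|\varphi_1'-\varphi_0'|\le\frac{\varphi_0}{40},\qquad|\varphi_y'|\le m\varphi_y.$$
It follows that $|H-\frac12|\le1/(80m)$ and $|H'|\le1/40$ for every $\psi$. Thus $\Psi=\Gamma^J$.

Write $\varphi_1(v)-\varphi_0(v)=\sum_g\xi_g(v)$, with one term per group. These terms are independent. They are also symmetric, because the map $\psi_g\mapsto\tau-\psi_g$ preserves the uniform law and changes the sign of $\xi_g(v)$. Conditioning on their absolute values gives
$$\E\Big|\sum_g\xi_g(v)\Big|\ge\E\max_g|\xi_g(v)|.$$
Let $|v-\frac12|\le\frac1{32}$ and $m\ge64$. The event $m(\chi(\psi_g)-v)\in[1,2]$ has probability at least $c/m$. On this event $|\cos\psi_g|\le1/2$, so the two arguments of $\lambda$ in $\xi_g(v)$ differ by at least $c/m$. They both lie in $[-3,-1/2]$, where $\lambda'\ge c$. Hence $|\xi_g(v)|\ge c/m$.

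With probability bounded away from zero, this event occurs for at least one of the $m$ groups. Integrating over $v$, we find that \eqref{eq:bayes} is at least $c/m$.

\paragraph{Step 6: passing to bagged machines.}
We modify Design II twice, and check that the average risk changes by $o(1/m)$. Note that $n^{1/(d+p+4)}\le m\le2n^{1/5}$.

First, in the leaky blocks, replace $\chi(c_g+\tau S_g(\D))$ by the bagged machine of Lemma \ref{lem:cos}. By \eqref{eq:size}, the mean group size $\bar n=n/(M^dm^p)$ is at most $m^4$, whereas $\tau^{-2}/10=10m^4$. Up to a term vanishing as $L\to\infty$, the assumptions of the lemma hold for all groups, except with probability at most $m^{d+p}(e/10)^{10m^4}$.

When they hold, condition on everything but the jitters of the $n+1$ points. The modification translates the predictions by amounts that do not depend on these jitters. Translating $W/m$ by $a$ changes its law by at most $m|a|$ in total variation. The joint law of the table and the test case therefore changes, on average, by at most
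$$m\Big(C(n+1)e^{-cn}+\frac{\tau\bar n}n\Big)\le Cmne^{-cn}+\frac1{10m^2}=o(1/m).$$

Second, project $\zeta(x)$ on $[-1/4,1/4]$ in the leaky blocks. In the honest blocks, project $V(x)$ on $[0,1]$ before defining $\eta$ and $\f$. This affects one of the $n+1$ points with probability at most $2(n+1)e^{-m/4}=o(1/m)$.

All the machines are now bagged, with base algorithms valued in $[0,1]$. The identity $\eta(x)=G(x,\f(x;\D))$ still holds for every $\D$, since $G$ is constant on the leaky blocks. The random problem thus belongs to $\mathcal P$, and its average risk is at least $c/m-o(1/m)$ for every stacking rule. This completes the proof.

\end{document}
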